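# Comparing Partitions: How Far Shortest Path Length Metrics Are from Submodularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correa-Morris showed that shortest path length metrics on the lattice of partitions are not submodular in their arguments. We determine by how much they fail. Let λ be the factor by which the submodular inequality has to be relaxed for a metric on the partitions of n ≥ 4 points. For edge lengths induced by an order-preserving function, the least possible λ has exact order $n^{1/4}/(\log n)^{1/12}$. It is $\sqrt n/2+O(1)$ if the function is submodular, and $n^{1-o(1)}$ if it is supermodular. For unrestricted edge lengths, its infimum lies between 1.02 and 3. We also find all metrics that are submodular in each argument: they form a two-parameter family that records only equality and comparability, apart from the distance between the two extreme partitions.**

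***Index Terms*—Shortest Path Length Metrics; Approximate Submodularity; Clustering; Lattice of Partitions**

## I. Introduction

Consensus methods look for a partition whose total distance to an ensemble of partitions is small. The usual distances, such as the lattice metric, Mirkin metric and Variation of Information, are lengths of shortest paths in the Hasse diagram of the partition lattice [2], [3]. If such a distance were submodular in each argument, even up to a small factor, every consensus function built from it would inherit that property.

On modular lattices, the rank distance is submodular [4]. The partition lattice behaves differently. Its modular functions are constant (see [3]), and Meilă proved that several natural axioms for comparing partitions are incompatible [5]. Contreras-Mantilla and Sinclair [6] study lattice metrics with submodular rank functions. They recall Björner's observation that the meet has no modulus of continuity valid for all geometric lattices.

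The closest earlier result is due to Correa-Morris [1]. He proved that a metric which strictly increases along chains of partitions cannot be submodular in each argument, and drew the same conclusion for shortest path length metrics. This does not say whether some such metric is nearly submodular, and it does not identify the submodular metrics.

For a metric $D$, let $\lambda(D)$ be the least $\lambda$ such that, for all partitions $P,Q,R$,

$$D(R,P\wedge Q)+D(R,P\vee Q)\le\lambda\,\big(D(R,P)+D(R,Q)\big).\tag{1}$$

Always $\lambda(D)\ge1$, with equality exactly when $D$ is submodular in each argument. The conclusion of [1] is $\lambda(D)>1$. We replace it by the bounds below, where $D_\nu$ is the metric whose edge lengths are the increments of an order-preserving function $\nu$.

| Class of metrics | Infimum of $\lambda(D)$ |
|---|---|
| All shortest path length metrics | between $1.02$ and $3$ |
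| All $D_\nu$ | $\Theta\big(n^{1/4}(\log n)^{-1/12}\big)$ |
| $D_\nu$ with $\nu$ submodular | $\sqrt n/2+O(1)$ |
| $D_\nu$ with $\nu$ supermodular | between $\Omega(n/\log^2n)$ and $n+1$ |

The second row is the main result (Theorems 2 and 4). We also classify the metrics with $\lambda(D)=1$, with a stability estimate that does not depend on $n$ (Theorem 1).

## II. The Lattice of Partitions and Its Intervals

Let $X$ have $n\ge4$ points, and let $\mathbb P_X$ be its lattice of partitions. We write $P\preceq Q$ if $P$ refines $Q$, and $|P|$ for the number of clusters of $P$. The finest and coarsest partitions are $\mathrm m$ and $\mathrm g$. An edge of the Hasse diagram merges two clusters. Logarithms are natural unless a base is shown, and all implied constants are absolute.

An interval $[P,Q]$ is *proper* if $P\prec Q$ and $(P,Q)\ne(\mathrm m,\mathrm g)$. For incomparable $P$ and $Q$, the proper intervals $[P\wedge Q,Q]$ and $[P,P\vee Q]$ are *transposes* of each other.

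**Lemma 1:** Any two proper intervals are linked by at most 12 transpositions.

*Proof.* Let $\Gamma$ be the graph on $\mathbb P_X\setminus\{\mathrm m,\mathrm g\}$ in which two partitions are adjacent if their meet is $\mathrm m$ and their join is $\mathrm g$.

Given a proper interval $[P,Q]$, choose a representative in each cluster of $P$. Group the representatives according to $Q$, and leave the other points as singletons. The resulting partition $R$ satisfies $P\wedge R=\mathrm m$ and $P\vee R=Q$. Thus $R$ is a vertex of $\Gamma$, and $[P,Q]$ equals $[\mathrm m,R]$ or is a transpose of it.

A walk $R_0,R_1,R_2$ in $\Gamma$ gives the successive transposes $[\mathrm m,R_0]$, $[R_1,\mathrm g]$, $[\mathrm m,R_2]$. It therefore suffices to join any two vertices by a walk of even length at most 10.

Call a vertex a *matching* if its clusters have at most two points. Call it a *bisection* if it has two clusters, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

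1. By the construction above with $Q=\mathrm g$, a vertex with $k$ clusters has a neighbor with $n-k+1$ clusters. One of these two has at most $(n+1)/2$ clusters.
2. A vertex with clusters $C_1,\dots,C_k$, where $k\le(n+1)/2$, is adjacent to a matching. Indeed, choose integers $1\le d_i\le|C_i|$ with sum $2k-2$. Take a tree on the clusters with degrees $d_i$, and realize its edges by disjoint pairs of points.
3. A matching is adjacent to a bisection, namely one that separates all its pairs.
4. Any two bisections both separate some pair of points. Otherwise each diagonal of their $2\times2$ intersection table would have an empty cell, making a row or column empty. The matching with only this pair is a common neighbor.

Hence any two vertices are joined by a walk of length at most 8 through a bisection.

Every bisection lies on a triangle. To see this, arrange $X$ in a path alternating between its two clusters, and take the matchings formed by the odd edges and by the even edges. If the walk has odd length, inserting this triangle gives an even length at most 10. □

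## III. Shortest Path Length Metrics

Assign positive lengths to the edges of the Hasse diagram. The associated *shortest path length metric* is the least length of a path between two partitions. If $\nu:\mathbb P_X\to\mathbb R$ is strictly order-preserving and each edge $\{P,Q\}$ has length $|\nu(P)-\nu(Q)|$, we denote the metric by $D_\nu$.

A metric is *chain-additive* if $D(P,R)=D(P,Q)+D(Q,R)$ whenever $P\preceq Q\preceq R$. Every $D_\nu$ is chain-additive, because $D_\nu(P,Q)=\nu(Q)-\nu(P)$ for $P\preceq Q$.

Two formulas are classical [2], [3]:

- If $\nu$ is submodular, then $D_\nu(P,Q)=2\nu(P\vee Q)-\nu(P)-\nu(Q)$. The choice $\nu(P)=n-|P|$ gives the lattice metric $\delta$.
- If $\nu$ is supermodular, then $D_\nu(P,Q)=\nu(P)+\nu(Q)-2\nu(P\wedge Q)$. Up to scale, $\sum_{C\in P}|C|^2$ gives Mirkin metric and $\sum_{C\in P}|C|\log|C|$ gives Variation of Information.

For upper bounds, it is enough to examine pairs of partitions.

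**Lemma 2:** If a metric satisfies $D(P,P\wedge Q)+D(P,P\vee Q)\le\kappa D(P,Q)$ for all $P,Q$, then $\lambda(D)\le\kappa+1$.

*Proof.* We may assume $D(R,P)\le D(R,Q)$. By the triangle inequality, the left side of (1) is at most

$$2D(R,P)+\kappa D(P,Q)\le(1+\kappa)\big(D(R,P)+D(R,Q)\big).\qquad\square$$

## IV. Quantifying the Failure of Submodularity

### A. Arbitrary metrics

The identities in [1, Theorem 2] imply that a submodular metric gives equal lengths to transposed intervals. We make this observation quantitative and combine it with Lemma 1.

**Theorem 1:** Let $D$ be a metric on $\mathbb P_X$, let $\lambda=\lambda(D)$, and let $M$ be the largest value of $D(P,Q)$ over proper intervals $[P,Q]$.

(i) Every proper interval satisfies $(2\lambda^{-12}-1)M\le D(P,Q)\le M$.

(ii) We have $\lambda=1$ if and only if there are $0<\beta\le\alpha$ such that, for $P\ne Q$,

$$D(P,Q)=\begin{cases}2\alpha&\text{if $P,Q$ are incomparable},\\ \beta&\text{if }\{P,Q\}=\{\mathrm m,\mathrm g\},\\ \alpha&\text{otherwise.}\end{cases}$$

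*Proof.* For incomparable $P,Q$, put

$$a=D(P,P\wedge Q),\quad b=D(Q,P\wedge Q),\quad c=D(P,P\vee Q),\quad d=D(Q,P\vee Q).$$

Taking $R=P$ and $R=Q$ in (1) and using the triangle inequality, we get

$$a+c\le\lambda D(P,Q)\le\lambda(a+b),\qquad b+d\le\lambda(c+d).\tag{2}$$

Since $a,d\le M$ and $\lambda\ge1$, it follows that $M+c\le\lambda(M+b)$ and $M+b\le\lambda(M+c)$. So a transposition changes the sum of $M$ and the length of an interval by a factor at most $\lambda$. Starting from an interval of length $M$, Lemma 1 gives (i).

If $\lambda=1$, all proper intervals have length $\alpha=M$. By (2), incomparable partitions are then at distance $2\alpha$. Apply (1) with $R=\mathrm m$ to the two-cluster partitions isolating two different points. Their meet is not $\mathrm m$, since $n\ge4$, so $\alpha+D(\mathrm m,\mathrm g)\le2\alpha$.

Conversely, the displayed function is a metric, because each triangle has sides $\alpha,\alpha,\beta$ or has all its sides in $\{\alpha,2\alpha\}$. If $R\notin\{\mathrm m,\mathrm g\}$, then

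$$D(R,P)=\alpha\,\mathbf 1[R\not\preceq P]+\alpha\,\mathbf 1[P\not\preceq R],$$

and both indicators are submodular in $P$. If $R\in\{\mathrm m,\mathrm g\}$, incomparable $P,Q$ both attain the maximum $\alpha$ of $D(R,\cdot)$, so (1) holds with $\lambda=1$. For comparable $P,Q$ it is an equality. □

**Corollary 1:** Every shortest path length metric satisfies

$$\lambda(D)\ge\Big(2-\frac2{n-1}\Big)^{1/12}>1.02.$$

*Proof.* Let $\varepsilon$ be the least edge length. Some proper interval has length $\varepsilon$. A path from $\mathrm m$ to a two-cluster partition has at least $n-2$ edges, so $M\ge(n-2)\varepsilon$. Now apply Theorem 1(i). □

The argument in [1] relies on distances strictly increasing along chains (property P1 there). This holds for $D_\nu$, but not for all edge lengths. For instance, give length $n$ to the edges at one partition $A$ covering $\mathrm m$, and length 1 to the others. Then $D(\mathrm m,A)>D(\mathrm m,\mathrm g)$. Corollary 1 covers such metrics too.

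Moreover, P1 alone yields no gap. Adding $\varepsilon\delta$ to the metric with $\alpha=\beta=1$ gives a metric satisfying P1 with $\lambda\le1+2n\varepsilon$.

### B. Metrics induced by order-preserving functions

**Theorem 2:** Every chain-additive metric on $\mathbb P_X$, and in particular every $D_\nu$, satisfies

$$\lambda(D)=\Omega\big(n^{1/4}(\log n)^{-1/12}\big).$$

We first prepare the proof. Put $L=2\lambda(D)$. Chain-additivity and (1) are linear conditions, so they survive averaging $D$ over all permutations of $X$. We may therefore assume that $D$ is invariant under permutations.

Then $\nu(P):=D(\mathrm m,P)$ depends only on the cluster sizes of $P$, and $D(P,Q)=\nu(Q)-\nu(P)$ for $P\preceq Q$. By (1),

$$D(R,P\wedge Q),\ D(R,P\vee Q)\ \le\ L\max\{D(R,P),D(R,Q)\}.\tag{3}$$

Fix $k\ge2$. For $1\le b\le n/k$, identify a subset of $X$ with the grid $\mathbb Z_k\times\{0,\dots,b-1\}$. Points outside the grid will always be singletons. Let $Z$ be the partition in which the grid is one cluster.

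For $h:\{0,\dots,b-1\}\to\mathbb Z_k$, let $P_h$ divide the grid into the level sets of $(i,t)\mapsto i+h(t)$. These are $k$ clusters of size $b$, whatever $h$ is. We can thus define

$$F(b)=\nu(P_h),\qquad G(b)=\nu(Z),\qquad f(b)=F(b)-F(b-1)\quad(b\ge2).$$

Both $F$ and $G$ are strictly increasing, $F<G$, and $F(1)=0$.

**Lemma 3:** For arguments not exceeding $n/k$, the following hold.

(a) $G(b)-F(b)\le Lf(b)$ if $b\ge2$.

(b) $G(b')\le LG(b)$ if $b\le b'<2b$.

(c) $G(b)\le L^3f(b)$ if $2\le b\le k^3$.

*Proof.* (a) Let $h$ be the indicator of $t=0$. Then $P_0\vee P_h=Z$, and $R=P_0\wedge P_h$ has $\nu(R)=F(b-1)$. Hence (3) gives $G(b)-F(b-1)\le Lf(b)$.

(b) A set of $kb'$ points is a union of two intersecting sets of $kb$ points. Apply (3) with $R=\mathrm m$.

(c) Let $h_1(t),h_2(t),h_3(t)$ be the base-$k$ digits of $t$. Then $(P_0\wedge P_{h_1})\wedge(P_{h_2}\wedge P_{h_3})=\mathrm m$. By (a), each of the four partitions is within $Lf(b)$ of $Z$. Two rounds of (3) with $R=Z$ give the claim. □

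*Proof of Theorem 2.* We may assume that $n$ is large and $L\le n$. Set

$$q=\lfloor4\log_2n\rfloor+1,\quad r=\Big\lfloor\Big(\frac n{8q^3}\Big)^{1/4}\Big\rfloor,\quad k=2qr,\quad s=kr,\quad B=qrs.$$

Then $2B=ks\le k^3$ and $2Bk=8q^3r^4\le n$. Lemma 3 therefore gives, for all $b,b'\in[B,2B)$,

$$f(b)\le G(b)\le LG(B)\le LG(b')\le L^4f(b').\tag{4}$$

We next claim that, for $B\le b<2B$,

$$G(b)-G(b-rs)\le L^2(1+L/q)\,f(b).\tag{5}$$

Take $h(t)=\lfloor t/s\rfloor$, which is less than $k$, and put $U_0=P_0\wedge P_h$. By Lemma 3(a) and (3), $D(U_0,Z)\le L^2f(b)$. Since $b\ge qrs$, the partition $U_0$ has at least $kqr=qs$ clusters of size $s$. Form $q$ disjoint groups of $s$ such clusters, and obtain $U_j$ from $U_{j-1}$ by merging the $j$th group into one cluster. Additivity along $U_0\prec\dots\prec U_q\preceq Z$ gives an index $j$ with

$$D(U_{j-1},U_j)\le L^2f(b)/q.$$

View the $j$th group as the rows of an $s\times s$ array. Let $U'$ arise from $U_{j-1}$ by replacing these rows with the columns. Then $D(U',U_j)=D(U_{j-1},U_j)$, so by (3) the meet $V=U_{j-1}\wedge U'$ satisfies $D(V,U_j)\le L^3f(b)/q$. Consequently,

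$$G(b)-\nu(V)=D(V,U_j)+D(U_j,Z)\le L^2(1+L/q)f(b).$$

All $s^2=krs$ points of the array are singletons of $V$. Hence $\nu(V)\le G(b-rs)$, which proves (5).

It remains to apply (5) at a place where $f$ varies slowly. Let $w=\lfloor rs/3\rfloor$. Since $(2q+1)w\le B$, the range $[B,2B)$ contains consecutive disjoint intervals $I_{-q},\dots,I_q$ of $w$ integers each. Let $b_j$ minimize $f$ on $I_j$, and choose $j$ to maximize $2^{-|j|}f(b_j)$.

As $2^q>L^4$, inequality (4) excludes $|j|=q$. Thus $b_{j-1}$ and $b_{j+1}$ exist, and $f(b_{j\pm1})\le2f(b_j)$. Also $b_{j+1}-b_{j-1}\le rs$. Using Lemma 3(a) and then (5), we obtain

$$\begin{aligned}wf(b_j)&\le F(b_{j+1})-F(b_{j-1})\\&\le G(b_{j+1})-G(b_{j-1})+Lf(b_{j-1})\\&\le4L^2(1+L/q)f(b_j).\end{aligned}$$

So $L^2\ge w/8$ or $L^3\ge qw/8$. Since $w=\Theta(qr^3)=\Theta(n^{3/4}q^{-5/4})$, either alternative gives $L=\Omega(n^{1/4}q^{-1/12})$. □

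The submodular dissimilarities proposed in [1] allow positive self-distances. Even with that freedom, they cannot stay close to any $D_\nu$.

**Corollary 2:** Let $D$ be a chain-additive metric, and let $E\ge0$ be submodular in its second argument. If $D\le E\le\gamma D$ on all pairs of distinct partitions, then $\gamma=\Omega(n^{1/4}(\log n)^{-1/12})$.

*Proof.* Inequality (1) holds for $D$ with $\lambda=\gamma$ whenever $R\notin\{P,Q\}$. This survives averaging, and the proof of Theorem 2 uses only such triples. □

The two classical families are further still from submodularity.

**Theorem 3:**

(i) If $\nu$ is submodular, then $\lambda(D_\nu)\ge\lfloor\sqrt n\rfloor/2$. The lattice metric has $\lambda(\delta)\le(\sqrt n+3)/2$.

(ii) If $\nu$ is supermodular, then $\lambda(D_\nu)=\Omega(n/\log^2n)$. Mirkin metric has $\lambda\le n+1$.

*Proof.* Averaging preserves submodularity and supermodularity of $\nu$, so we keep the notation of Lemma 3.

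(i) Take $k=\lfloor\sqrt n\rfloor$. Submodularity for the pair in the proof of Lemma 3(a) gives $G(k)-F(k)\le f(k)$.

For $2\le b<k$, consider $P_0$ on the grid of width $b+1$, and turn either its first or its last column into singletons. Submodularity for these two partitions gives $F(b+1)+F(b-1)\le2F(b)$. So $f$ is nonincreasing, and

$$F(k)\ge(k-1)f(k)\ge(k-1)\big(G(k)-F(k)\big).$$

Thus $G(k)\ge k(G(k)-F(k))$. On the other hand, $P_0\wedge P_h=\mathrm m$ for $b=k$ and $h(t)=t$. So (3) gives $G(k)\le L(G(k)-F(k))$, and therefore $L\ge k$.

For the upper bound, suppose that a cluster of $P\vee Q$ contains $a$ clusters of $P$, $b$ of $Q$ and $N$ of $P\wedge Q$. As $N\le\min\{ab,n\}$,

$$N-1=(\sqrt N+1)(\sqrt N-1)\le\tfrac12(\sqrt n+1)(a+b-2).$$

Sum over the clusters of $P\vee Q$ and apply Lemma 2.

(ii) Assume that $n$ is large and $L\le n$. Take $k=2$ and $B=\lfloor n/4\rfloor$, and let $B\le b<2B$. On partitions below $Z$, the function $D(\cdot,Z)$ is nonnegative and submodular, hence subadditive over meets. Using binary digits, we can write $\mathrm m$ as a meet of at most $1+\log_2n$ partitions $P_h$. Lemma 3(a) now yields

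$$f(b)\ge\theta G(b)\ge\theta F(b),\qquad\theta=\frac1{L(1+\log_2n)}.$$

It follows that

$$e^{\theta(B-1)}F(B)\le F(2B-1)\le LG(B)\le(L/\theta)F(B).$$

Hence $\theta n=O(\log n)$, which is the lower bound.

Up to scale, Mirkin metric counts the ordered pairs that are together in exactly one of $P,Q$. If $z$ points lie outside the common clusters, this count is at least $z$, while $\nu(P\vee Q)-\nu(P\wedge Q)\le z^2\le nz$. Apply Lemma 2. □

## V. Metrics Attaining the Optimal Orders

We now show that Theorem 2 is sharp, including its logarithmic factor. For large $n$, put

$$p=\frac{\log n}{10},\qquad K=n^{1/4}p^{-1/12},\qquad\sigma=p^{-1/6},\qquad W=\frac np.$$

Then $\sigma\le1\le K$, $\sigma\sqrt n=K^2$ and $(\sigma K)^4=W$. Define

$$\psi(a)=\min\{\sigma\sqrt a,K\},\qquad\mu(P)=-\sum_{C\in P}\big(1+\psi(|C|)\big),\qquad\nu=e^{\mu/W}.$$

Concavity gives $\psi(a+b)-\psi(b)\le\psi(2a)-\psi(a)\le\psi(a)/2$ for $a\le b$. So merging clusters of sizes $a\le b$ increases $\mu$ by at least

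$$1+\psi(a)/2.\tag{6}$$

In particular, $\mu$ and $\nu$ are strictly order-preserving. Also, $-2n\le\mu\le0$.

**Theorem 4:** For all sufficiently large $n$, this function satisfies $\lambda(D_\nu)\le72K+1$.

*Proof.* Fix $P\ne Q$ and a shortest path between them for the auxiliary metric $D_\mu$. Let $d$ be its length. Each step merges two clusters or splits one into two; let $A_i$ be a smaller one of these two at step $i$. By (6), there are at most $d$ steps and $\sum_i\psi(|A_i|)\le2d$.

*The meet.* We claim that

$$\mu(P)-\mu(P\wedge Q)\le32Kd\qquad\text{if }Kd\le W.\tag{7}$$

For a threshold $0<\tau\le K$, let $Y$ be the union of the sets $A_i$ with $\psi(|A_i|)<\tau$. Each of these has $|A_i|\le\tau\psi(|A_i|)/\sigma^2$, so

$$|Y|\le2\tau d/\sigma^2.$$

Restrict the path to $X\setminus Y$. At most $2d/\tau$ steps now change the partition, and each destroys at most two clusters and creates at most two. So the restrictions $P',Q'$ of $P,Q$ each have at most $4d/\tau$ clusters not shared with the other. Call a cluster of $P'\wedge Q'$ *exceptional* if it is not a common cluster of $P'$ and $Q'$. There are at most $16d^2/\tau^2$ exceptional clusters.

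Inside each $C\in P$, mark one cluster of $P\wedge Q$. If $C\setminus Y$ is a common cluster of $P'$ and $Q'$, mark the one containing it. There remain $N=|P\wedge Q|-|P|$ unmarked clusters $S$, and for each of them $S\setminus Y$ is empty or exceptional. Therefore

$$N\le2\tau d/\sigma^2+16d^2/\tau^2.$$

With $\tau=\sigma^2K$, this gives $N\le2Kd+16(Kd)^2/W\le18Kd$.

Now repeat the construction with $\tau=K$; the number $N$ is unchanged. By monotonicity and subadditivity of $\psi$,

$$\mu(P)-\mu(P\wedge Q)\le\sum_{S\text{ unmarked}}\big(1+\psi(|S\cap Y|)+\psi(|S\setminus Y|)\big).$$

Since $\psi(a)\le(1+\sigma^2a)/2$, the middle terms add up to at most $N/2+Kd$. By the Cauchy–Schwarz inequality over the exceptional clusters, the last terms add up to at most $\sigma\sqrt{16d^2n/K^2}=4Kd$. The total is at most $3N/2+5Kd\le32Kd$, which proves (7).

*The join.* Put $J=\mu(P\vee Q)-\mu(P)$ and $z=|P|-|P\vee Q|$. Joining the partitions of the path one after another causes at most one merge per step, so $z\le\min\{d,n\}$.

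Omit one cluster of $P$ from each cluster of $P\vee Q$. Then $J$ is at most the sum of $1+\psi(|C|)$ over the remaining $z$ clusters $C$ of $P$. Hence

$$J\le2Kd\qquad\text{and}\qquad J\le z+\sqrt{zn}\le2\sqrt{dn}.\tag{8}$$

*Passing to $\nu$.* Let $u=\min\{d/W,1\}$, and consider any path from $P$ to $Q$. After it has covered $\mu$-length $t$, the value of $\nu$ is at least $\nu(P)e^{-t/W}$. A next edge of $\mu$-length $\ell$ therefore has $\nu$-length at least $\nu(P)(e^{-t/W}-e^{-(t+\ell)/W})$. Summing over the edges, we get

$$D_\nu(P,Q)\ge\nu(P)(1-e^{-d/W})\ge\nu(P)u/2.\tag{9}$$

For the meet, $\nu(P)-\nu(P\wedge Q)\le32Ku\,\nu(P)$. This follows from (7) if $Kd\le W$, and from $Ku\ge1$ otherwise.

For the join, we show that $e^{J/W}-1\le4Ku$. If $J\le W$, then (8) gives

$$e^{J/W}-1\le2J/W\le2\min\{1,2Kd/W\}\le4Ku.$$

If $J>W$, then (8) gives $d\ge W^2/(4n)$, so $u\ge1/(4p)$. As $J\le2n$, for large $n$ we have

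$$e^{J/W}\le e^{2p}=n^{1/5}\le4pn^{1/5}u\le4Ku.$$

Adding the two estimates and using (9),

$$D_\nu(P,P\wedge Q)+D_\nu(P,P\vee Q)\le36Ku\,\nu(P)\le72K\,D_\nu(P,Q).$$

Lemma 2 completes the proof. □

Without chain-additivity, no lower bound can grow with $n$. Thus Corollary 1 also has the right order.

**Theorem 5:** For every $n$ and $\varepsilon>0$, some shortest path length metric has $\lambda(D)\le3+\varepsilon$.

*Proof.* Let $X=\{1,\dots,n\}$ and $T>1$. For $P\ne\mathrm m$, let $t(P)$ be the largest point that is not a singleton of $P$. Put $\eta(P)=T^{t(P)}$ and $\eta(\mathrm m)=0$.

Define the parent of $P\neq\mathrm m$ by isolating $t(P)$, and give the edge to the parent length $\eta(P)$. These edges form a spanning tree of the Hasse diagram, rooted at $\mathrm m$. Make every other edge longer than the whole tree, so that $D$ is the tree metric.

Let $E(P,Q)=\eta(P)+\eta(Q)$ for $P\ne Q$, and $E(P,P)=0$. Then

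$$\frac T{T+1}E\le D\le\frac T{T-1}E.$$

The upper bound follows by summing geometric series along the paths to the root. For the lower bound, let $P\ne Q$ and $\eta(P)\ge\eta(Q)$. The tree path contains the parent edge of $P$. If $\eta(Q)=\eta(P)$, it also contains that of $Q$, and otherwise $\eta(Q)\le\eta(P)/T$.

We have $\eta(P\vee Q)=\max\{\eta(P),\eta(Q)\}$ and $\eta(P\wedge Q)\le\min\{\eta(P),\eta(Q)\}$. So, for $P\ne Q$,

$$E(R,P\wedge Q)+E(R,P\vee Q)\le2\eta(R)+\eta(P)+\eta(Q).$$

The right side equals $E(R,P)+E(R,Q)$ if $R\notin\{P,Q\}$, and is at most three times that sum otherwise. Hence $\lambda(D)\le3(T+1)/(T-1)$, and it suffices to take $T$ large. □

## VI. Conclusions

The only submodular metrics on the partitions of four or more points are the degenerate ones of Theorem 1. Shortest path length metrics miss submodularity by a factor bounded away from 1. When the edge lengths come from an order-preserving function, the best factor grows exactly as $n^{1/4}/(\log n)^{1/12}$. Among metrics induced by submodular functions, the lattice metric is optimal up to an additive constant.

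Two gaps remain: the best constant for unrestricted edge lengths, between 1.02 and 3, and the logarithmic factor in the supermodular case. We also do not know whether the metric of Theorem 4 can be evaluated efficiently, which would matter for its use in consensus functions.
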